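# Bandits with many optimal arms: bounded regret from ties

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a stochastic bandit whose arms come from an infinite reservoir, where a proportion $p^\star$ of the arms is optimal and the others are worse by at least $\Delta$. De Heide, Cheshire, Ménard and Carpentier showed that the regret in this model grows like $\log T$, and that this rate requires knowledge of $p^\star$. We ask whether optimal arms can be recognised by the fact that they are *tied*. They can, and both obstructions disappear when the sub-optimal means are spread out. Given a bound on the concentration function of these means, we determine the minimax regret up to universal constants. It is bounded in $T$ if and only if that bound decays polynomially. If the sub-optimal means have a bounded density, an algorithm that knows no parameter of the problem, not even the optimal mean, has regret $O\big((p^\star)^{-\sqrt2}\big)$ at every horizon. The exponent $\sqrt2$ is optimal for algorithms that do not know $p^\star$. Our algorithm ends up playing exactly four arms, and we prove that bounded regret cannot be achieved with three.

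## 1 Introduction

In the classical multi-armed bandit problem, the learner can never stop exploring. However well she knows the arm she prefers, a neglected arm might be better, and guarding against this costs a regret of order $\log T$ [16].

De Heide et al. [8] found the same behaviour in an infinite reservoir with a proportion $p^\star$ of optimal arms. There the danger is that no optimal arm has been drawn yet. Their algorithm draws about $\log T/p^\star$ arms to rule this out. They prove that the factor $\log T$ is necessary, and that logarithmic regret is impossible if $p^\star$ is unknown.

Their model has a feature that the classical one lacks: the optimal mean is an atom of the reservoir, so it is met again and again. Suppose that flawless candidates all perform equally well, while each flawed candidate has a loss of its own. Then several independent arms with the same mean are strong evidence of optimality. Moreover, comparing optimal arms with each other costs no regret.

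In this paper we ask how much this evidence is worth. The lower bounds of [8] do not answer the question, because their sub-optimal arms are tied as well. The difficulty is that noisy rewards never establish a tie, and a learner who is misled by a near-tie pays for as long as she is misled.

### 1.1 Setting

A problem is given by a *reservoir*, which is a probability distribution over reward distributions on $[0,1]$. Arms $a=1,2,\dots$ have distributions $\nu_a$, drawn independently from the reservoir, with means $\mu_a$. At each round $t$ the learner pulls an arm $a_t$, which is either an old arm or the next new one, and observes an independent sample of $\nu_{a_t}$.

Let $\mu^*$ be the essential supremum of $\mu_a$, let $\Delta_a=\mu^*-\mu_a$, and let $p^\star=\mathbb P(\Delta_a=0)$. The cumulative regret is
$$R(T)=\sum_{t=1}^T\Delta_{a_t}.$$
As in [8], $\mathfrak B_{\Delta,p}$ is the set of problems with $p^\star\ge p$ and $\mathbb P(0<\Delta_a<\Delta)=0$.

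**Ties among sub-optimal arms.** We measure near-ties by the concentration function
$$Q(\varepsilon)=\sup_{x}\ \mathbb P\big(\mu_a\in[x,x+\varepsilon],\ \mu_a<\mu^*\big).$$
A *modulus* is a non-decreasing function $\psi:(0,\infty)\to(0,\infty)$ such that $\psi(\varepsilon)/\varepsilon$ is non-increasing. We write $\mathfrak B_{\Delta,p,\psi}$ for the set of problems in $\mathfrak B_{\Delta,p}$ with $Q\le\psi$.

The choice $\psi\equiv1$ gives back $\mathfrak B_{\Delta,p}$. The choice $\psi(\varepsilon)=B\varepsilon$ says that the sub-optimal means have a density bounded by $B$. The value $\mu^*$ is never known to the learner, and optimal arms need not share the same distribution.

### 1.2 Contributions

**Cumulative regret.** With $\log_+=\max(\log,0)$, define
$$\Lambda_T=\sup_{T^{-1/2}\le\varepsilon\le\Delta}\ \frac{\log(\Delta/\varepsilon)}{1+\log_+\big(p/\psi(\varepsilon)\big)}. \tag{1}$$
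We consider the problem-dependent regime
$$p\le 1/4,\qquad \Delta\le 1/12,\qquad T\ge (p\Delta)^{-2},\qquad \psi(\Delta)\ge1. \tag{2}$$
The last condition allows the bulk of the reservoir to have gaps of order $\Delta$. In this regime, Theorems 1 and 2 give
$$\inf_{\text{algorithms}}\ \sup_{\mathfrak B_{\Delta,p,\psi}}\mathbb ER(T)\asymp\frac{\Lambda_T}{p\Delta}$$
with universal constants. Here are some examples.

| Sub-optimal means | $\psi(\varepsilon)$ | $\Lambda_T$ |
|---|---|---|
| arbitrary | $1$ | $\log(\Delta\sqrt T)$ |
| atoms of mass up to $q\le p$ allowed | $\max(q,\varepsilon/\Delta)$ | $\max\big\{\log(1/p),\ \log(\Delta\sqrt T)/\log(ep/q)\big\}$ |
| Hölder distribution function, $0<s\le1$ | $B\varepsilon^s$ | $\min\big\{\log(\Delta\sqrt T),\ s^{-1}\log(B\Delta^s/p)\big\}$ |
| bounded density | $B\varepsilon$ | $\min\big\{\log(\Delta\sqrt T),\ \log(B\Delta/p)\big\}$ |

By (1), the minimax regret is bounded in $T$ if and only if $\psi(\varepsilon)=O(\varepsilon^s)$ as $\varepsilon\to0$, for some $s>0$.

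**Adaptation to $p^\star$.** We give a single algorithm, with no input, such that
$$\sup_T\ \mathbb ER(T)\le C(\Delta,B)\,(p^\star)^{-\sqrt2}$$
whenever the sub-optimal means have a density bounded by some $B$ (Theorem 3). Adaptation to $p^\star$ is thus possible. Its price is polynomial, since a learner who knows $p^\star$ pays only about $\log(1/p^\star)/p^\star$. Theorem 4 shows that this price cannot be reduced.

The exponent has a short explanation. Finding ties takes $W\approx1/p^\star$ arms. Among $W$ arms, a sub-optimal cluster of mass and width $1/W$ can pass for an atom during $W^2$ rounds. The learner should take this risk only after a larger pool of $L$ arms has shown nothing better, so that she is misled only when the true proportion is below about $1/L$. A guarantee $(p^\star)^{-\beta}$ then needs $L\lesssim W^\beta$ and $W^2\lesssim L^\beta$, that is $\beta^2\ge2$.

**Four arms are necessary and sufficient.** The adaptive algorithm pulls exactly four arms infinitely often. Theorem 5 shows that no algorithm with bounded regret can always settle on three or fewer, even if it knows $p^\star$, $\Delta$ and $B$. Indeed, $j$ arms whose means are drawn from a density still look tied at time $t$ with probability about $t^{-(j-1)/2}$. As in Pólya's theorem on random walks, this is summable only if $j-1\ge3$.

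For the modulus $B\varepsilon^s$, we prove the same results with the exponent $\sqrt{2/s}$ and with $\lfloor 2/s\rfloor+2$ arms.

**Best-arm identification.** Ties do not help in the same way when every sample has a cost. The lower bound of [8] on the probability of error survives (Theorem 6).

### 1.3 Related work

**Many optimal arms.** The closest work is [8], where Sampling UCB is shown to have regret $O(\log T\log(1/\Delta)/(p\Delta))$ on $\mathfrak B_{\Delta,p}$, given $p$ and $T$. It pulls of order $\log T/p$ distinct arms, so its regret is unbounded on our smaller classes too. Gap-free rates and their adaptation to $p^\star$ are studied by Zhu and Nowak [20] and by Ji et al. [11, 12]; the last of these papers determines the minimax rate up to constants. These rates are polynomial in $T$. Hadiji [10] obtained a polynomial price of adaptation in continuum-armed bandits. For general reservoirs, see [2] for regret and [9] for pure exploration.

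**Tests of equality.** Kalvit and Zeevi [14, 15] consider reservoirs with a known finite number of distinct means. They test sequentially whether arms have equal means, discard sets that contain a tie, and obtain logarithmic regret. We use such tests in the opposite direction, keeping arms only while they are tied. In noiseless multistart optimisation, it is classical to base the decision to stop on repeated observations of the same optima [4].

**Bounded regret.** Bounded regret is known to be possible when $\mu^*$ is given [7], and in structured bandits where the mean of an optimal arm constrains the other means [17, 13]. To our knowledge, it has not previously been obtained from the multiplicity of the optimum, and the role of $Q$ has not been studied.

**Tools.** Our first phase uses a horizon-free index on a sample of arms, as in [8]. We analyse it with a ruin probability, following Bayati et al. [1]. Recommending the arm played at a random round comes from [6] and is also used in [12]. Our second phase uses tests of power one [19]. Theorems 2, 4 and 6 borrow from [8] the device of hiding better arms in the reservoir. Lemma 7 is a variant of a classical comparison of divergences under a bounded likelihood ratio [3].

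## 2 Cumulative regret

We describe the algorithm, bound its regret when the class is known, and then state the matching lower bound.

### 2.1 Upper bound

Tie-Check runs in independent stages. Each stage elects a *champion* from a pool of arms, and then compares it with fresh arms, called *witnesses*. The stage lasts as long as $k$ witnesses have not been told apart from the champion. A successful stage never ends.

> **Algorithm 1: Tie-Check**
>
> **Input:** an integer $k$ and, for each stage, parameters $L,H,W,n_0$.
>
> **For** stages $\ell=1,2,\dots$
>
> 1. *Election.* Draw $L$ new arms. For $H$ rounds, pull the one with the largest index $(S_a+1)/N_a$, where $N_a$ is its number of pulls and $S_a$ its total reward. The index is $+\infty$ if $N_a=0$. The champion $c$ is the arm pulled in one of these rounds, chosen uniformly at random.
> 2. *Verification.* Draw $W$ new arms as witnesses, and set $D_i=0$ for each. While at least $k$ witnesses remain, run a *sweep*, in which each of the first $k$ remaining witnesses has one *duel*:
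>    - pull the witness $i$ once and $c$ once, and add the difference of the rewards to $D_i$;
>    - if this is the $n$-th duel of $i$, drop $i$ when $|D_i|>b(n):=3\sqrt{n\,(1+|\log(n/n_0)|)}$.

The following bound is proved in Appendix A.

**Theorem 1.** *Let $p,\Delta\in(0,1]$, let $\psi$ be a modulus, let $T\ge\Delta^{-2}$, and let $\lambda\ge\max\{1,\log(1/p),\Lambda_T\}$. Run Tie-Check with, in every stage,*
$$k=\lceil16\lambda\rceil,\quad W=\Big\lceil\frac{4k}{p}\Big\rceil,\quad L=\Big\lceil\frac{32k}{p\Delta}\Big\rceil,\quad H=\Big\lceil\frac{e^{4k}}{\Delta^2}\Big\rceil,\quad n_0=\frac1{\Delta^{2}}.$$
*Then for every problem in $\mathfrak B_{\Delta,p,\psi}$,*
$$\mathbb ER(T)\le 2\cdot10^5\,\frac{\lambda}{p\Delta}.$$

Under (2) we have $\psi(p\Delta)\ge p$, hence $\Lambda_T\ge\log(1/p)>1$, and we can take $\lambda=\Lambda_T$. If $\sup_T\Lambda_T<\infty$, one choice of $\lambda$ serves all horizons. We have not optimised numerical constants.

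**Remark 1.** For $\psi\equiv1$ we have $H\ge T$, so only the election is run. The bound then lacks the factor $\log(1/\Delta)$ of [8], but our tuning uses $\Delta$ and theirs does not.

### 2.2 Lower bound

The next theorem is also proved in Appendix A.

**Theorem 2.** *There is a universal constant $c_0>0$ such that, under (2), for any algorithm there is a problem in $\mathfrak B_{\Delta,p,\psi}$ with Bernoulli rewards on which*
$$\mathbb ER(T)\ge c_0\,\frac{\Lambda_T}{p\Delta}.$$

The proof replaces the optimal atom by a sub-optimal cluster of width $\varepsilon$ and mass about $\min(p,\psi(\varepsilon))$. The learner needs about $\log(\Delta/\varepsilon)$ nats of evidence against this alternative. Each optimal arm she finds costs a regret of order $1/(p\Delta)$. Before time $\varepsilon^{-2}$, it provides only about $1+\log_+(p/\psi(\varepsilon))$ nats.

**Remark 2.** Some restriction on sub-optimal ties is needed for bounded regret. Any horizon-free algorithm with bounded regret on all problems with a bounded sub-optimal density has linear regret on some problem with a sub-optimal atom. See the end of Appendix A.3.

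## 3 Adapting to $p^\star$

In this section $\psi(\varepsilon)=B\varepsilon^s$ with $s\in(0,1]$, and
$$\beta=\sqrt{2/s}.$$
The main case is that of a bounded density, where $s=1$ and $\beta=\sqrt2$. The proofs are in Appendix B.

### 3.1 Upper bound

We double the number of witnesses at each stage, and let the pool grow polynomially faster.

**Theorem 3.** *Run Tie-Check with $k=\lfloor2/s\rfloor+1$ and, in stage $\ell$,*
$$W=k2^\ell,\qquad L=\lceil W^\beta\rceil,\qquad H=n_0=\lceil W^{\beta^2}\rceil.$$
*For all $\Delta\in(0,1]$ and $B>0$ there is a constant $C(\Delta,B,s)$ such that, for all $p\in(0,1]$ and all problems in $\mathfrak B_{\Delta,p,\psi}$,*
$$\sup_T\ \mathbb ER(T)\le C(\Delta,B,s)\,p^{-\beta}.$$
*Almost surely, exactly $\lfloor2/s\rfloor+2$ arms are pulled infinitely often, and all of them are optimal.*

This tuning uses none of $T,p,\Delta,B,\mu^*$.

### 3.2 Lower bound

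**Theorem 4.** *Let $\Delta\le1/4$ and $B\ge5$. Consider an algorithm that may depend on $T,\Delta,B,s$, but not on $p$. Let $F(p)=\sup_T\sup_{\mathfrak B_{\Delta,p,\psi}}\mathbb ER(T)$. Then*
$$\limsup_{p\to0}\ p^{\beta}F(p)\ge10^{-3}.$$

In particular, the rate in Theorem 3 cannot be improved even by a slowly growing factor.

### 3.3 Impossibility of settling on three arms

For $\theta\in[1/2,3/4]$, let $\mathcal V_\theta$ be the Bernoulli reservoir whose mean equals $\theta$ with probability $p$, and is uniform on $[0,1/4]$ otherwise.

**Theorem 5.** *There is a constant $B_s$, with $B_1=4$, such that the following holds for $B\ge B_s$, $\Delta\le1/4$ and $p\le1/2$. Consider an algorithm that does not depend on $T$ and has $\sup_T\mathbb ER(T)<\infty$ on each problem in $\mathfrak B_{\Delta,p,\psi}$. Then for some $\theta$, on $\mathcal V_\theta$ it almost surely pulls at least $\lfloor2/s\rfloor+2$ arms infinitely often.*

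*For $s=1$, it almost surely pulls at least four arms infinitely often for Lebesgue-almost every $\theta\in[1/2,3/4]$.*

**Remark 3.** The learner eventually stops drawing arms and stops making mistakes. Even so, she cannot commit to a single arm.

## 4 Best-arm identification

Suppose now that the learner recommends an arm after $T$ rounds, and let $\mathrm e(T)$ be the probability that it is sub-optimal. The following is proved in Appendix C.

**Theorem 6.** *Let $p\le1/4$, $\Delta\le1/12$ and $\psi(\Delta)\ge1$. For any algorithm and any $T$, there is a problem in $\mathfrak B_{\Delta,p,\psi}$ with*
$$\mathrm e(T)\ge\tfrac14\exp(-1100\,Tp\Delta^2).$$

The exponent has the same order as in the lower bound of [8] for the whole of $\mathfrak B_{\Delta,p}$. The gain in cumulative regret comes from the very long comparisons between optimal arms, which that criterion does not charge for.

## 5 Conclusion and open questions

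With many optimal arms, the growth of the regret and the impossibility of adapting to $p^\star$ are both caused by ties and near-ties among sub-optimal arms. Formula (1) quantifies their effect. For a bounded density, the regret is bounded, adaptation costs the exponent $\sqrt2$, and four arms are needed.

Several questions remain. Theorems 3 and 4 match in $p^\star$, but we have not determined how the adaptive rate depends on $\Delta$ and $B$. The algorithm of Theorem 1 uses $\Delta$, and we do not know the exact cost of removing this input. Finally, our duels compare only means. If optimal arms share their whole distribution, comparing further moments might allow fewer than four arms in suitable non-Bernoulli models.

## A Cumulative regret proofs

### A.1 Analysis of one stage

Fix a problem in $\mathfrak B_{\Delta,p,\psi}$ and a stage with parameters $k,L,H,W,n_0$. Set
$$\mathcal E=4L+\frac{8H}{pL}e^{-pL\Delta/8},\qquad \kappa=\frac{505\,\big(2+|\log(n_0\Delta^2)|\big)}{\Delta},\qquad r(n)=\frac{2b(n)}n .$$
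We generate all rewards in advance, and give each witness its own independent sequence of rewards of the champion. This does not change the law of the algorithm.

**Lemma 1.** *The expected regret of the election is at most $\mathcal E$. Consequently $\mathbb E\Delta_c\le\mathcal E/H$ and $\mathbb P(\Delta_c>0)\le\mathcal E/(H\Delta)$.*

*Proof.* Let $U_{a,n}$ be the index of arm $a$ after $n$ pulls, and let
$$Z=\max\Big\{0,\ \mu^*-\max_a\inf_{n\ge1}U_{a,n}\Big\}\in[0,1].$$
At every round, the arm that is pulled has index at least $\mu^*-Z$.

Let $x\in(0,1]$. By Lemma 5(a), an optimal arm satisfies $\inf_nU_{a,n}\ge\mu^*-x$ with probability at least $1-e^{-8x}\ge x/2$. The $L$ arms are independent, so $\mathbb P(Z>x)\le e^{-pLx/2}$.

Consider first the arms with $\Delta_a>2Z$. Such an arm is pulled at most
$$\sigma_a=\min\{n\ge1:U_{a,n}\le\mu^*-\Delta_a/2\}$$
times. Given $\nu_a$, the time $\sigma_a$ is the first at which a random walk with drift $\Delta_a/2$ and increments at most $1$ reaches the level $1$. The stopped walk is at most $2$, so Wald's identity gives $\Delta_a\mathbb E[\sigma_a\mid\nu_a]\le4$. These arms contribute at most $4L$.

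Every other pull costs at most $2Z\,\mathbf 1\{2Z\ge\Delta\}$. Put $y=pL\Delta/4$. Integrating the tail of $Z$ gives
$$\mathbb E\big[2Z\,\mathbf 1\{2Z\ge\Delta\}\big]\le\frac4{pL}(1+y)e^{-y}\le\frac8{pL}e^{-y/2}.$$
This proves the first claim. The others follow from the choice of $c$ and Markov's inequality. ∎

Let $\tau\in\{1,2,\dots,\infty\}$ be the number of duels after which a witness would be dropped. Let $d$ be the distance between its mean and $\mu_c$.

**Lemma 2.** *Given the distributions of the champion and the witness, the following hold.*

1. *If $d=0$, then $\mathbb P(\tau=\infty)\ge1/2$.*
2. *If $d\ge r(n)$, then $\mathbb P(\tau>n)\le e^{-nd^2/4}$.*
3. *If $d>0$, then $\mathbb E\tau<\infty$. If $d\ge\Delta$, then $d\,\mathbb E\tau\le\kappa$.*

*Given only a sub-optimal champion, with the witness drawn from the reservoir,*
$$\mathbb E\big[\tau\,\mathbf 1\{\text{witness optimal}\}\big]\le\frac\kappa\Delta,\qquad \mathbb P(\tau>n,\ \text{witness sub-optimal})\le3\psi(r(n)). \tag{3}$$

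*Proof.* For claim 1, split the positive integers into the blocks $n_0e^{j-1}<n\le n_0e^j$, $j\in\mathbb Z$. On block $j$ we have $b(n)^2\ge9n_0e^{j-1}i_j$, where $i_j=j$ for $j\ge1$ and $i_j=1-j$ for $j\le0$. Lemma 5(b), applied to both signs, gives
$$\mathbb P(\tau<\infty)\le4\sum_{i\ge1}e^{-9i/e}<\frac12 .$$

For claim 2, the event $\tau>n$ forces the sum of the first $n$ differences to deviate from its mean, towards zero, by at least $nd-b(n)\ge nd/2$. Apply Lemma 5(b).

For claim 3, let $u=1+|\log(n_0d^2)|$. If $x=nd^2\ge500u$, then
$$r(n)^2\le36d^2\,\frac{u+\log x}x\le d^2 .$$
By claim 2, $\mathbb E\tau\le500u/d^2+1+4/d^2\le505u/d^2$. For $d\ge\Delta$, we conclude using $u\le1+|\log(n_0\Delta^2)|+2\log(d/\Delta)$ and $2\log z\le z$.

The first part of (3) follows from claim 3, since an optimal witness has $d=\Delta_c\ge\Delta$. For the second part, the witness is sub-optimal with $d\in[jr(n),(j+1)r(n))$ with probability at most $2\psi(r(n))$, for each $j\ge0$. Since $nr(n)^2\ge36$, claim 2 bounds the total by
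$$2\psi(r(n))\Big(1+\sum_{j\ge1}e^{-9j^2}\Big)\le3\psi(r(n)).\qquad∎$$

Let $V$ be the number of sweeps in the stage. Let $\bar V$ be any number such that $\mathbb E[V\wedge T\mid\nu_c]\le\bar V$ for every sub-optimal champion.

**Lemma 3.** *With $m(t)=\mathbb E[\tau\wedge t\mid\nu_c]/t$, we have for all integers $t\ge1$*
$$\mathbb P(V\ge t\mid\nu_c)\le\big(eWm(t)/k\big)^k. \tag{4}$$
*The expected regret $\rho$ of the first $T$ rounds of the stage satisfies*
$$\rho\le\mathcal E\,(1+3k\bar V/H)+W\kappa. \tag{5}$$
*If $pW\ge4k$, the probability $q$ that the stage ends satisfies*
$$q\le\mathcal E/(H\Delta)+e^{-pW/16}. \tag{6}$$

*Proof.* Given $\nu_c$, the lifetimes $\tau_1,\dots,\tau_W$ of the witnesses are i.i.d. If $V\ge t$, the first $t$ sweeps contain $kt$ duels, and witness $i$ takes part in at most $\tau_i\wedge t$ of them. Hence $\sum_i(\tau_i\wedge t)/t\ge k$, and Lemma 5(c) gives (4).

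A duel costs at most $2\Delta_c+d$. If $\Delta_c=0$, then $d=0$ or $d\ge\Delta$. Otherwise $\Delta_c\ge\Delta$. In both cases the cost is at most $3\Delta_c+d\,\mathbf 1\{d\ge\Delta\}$. The first term is paid at most $k(V\wedge T)$ times, and the second at most $\tau_i$ times for witness $i$. Lemmas 1 and 2 now give (5).

If the champion is optimal, each witness has $\tau_i=\infty$ with probability at least $p/2$. The stage ends only if fewer than $k\le pW/4$ witnesses have this property. Lemmas 1 and 5(c) give (6). ∎

The stages are independent, and a stage starts only if all earlier ones end. Writing $\rho_\ell$ and $q_\ell$ for the quantities of stage $\ell$, we obtain
$$\mathbb ER(T)\le\sum_{\ell\ge1}\rho_\ell\prod_{i<\ell}q_i. \tag{7}$$

### A.2 Upper bound

*Proof of Theorem 1.* Here $\kappa=1010/\Delta$, $W\le5k/p$, $L\le33k/(p\Delta)$ and $16\le k\le17\lambda$.

**Step 1: A witness rarely stays with a sub-optimal champion for long.** Fix a sub-optimal champion and an integer $t\le T$ with $x:=t\Delta^2\ge e^{3k}$. Let $n=\lceil\sqrt x/\Delta^2\rceil$ and $y=n\Delta^2$. Then $y\ge\sqrt x\ge e^{24}$, so
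$$r(n)=6\Delta\sqrt{\frac{1+\log y}y}\le\Delta y^{-1/4}\le\Delta x^{-1/8}=:\varepsilon .$$
We have $T^{-1/2}\le\varepsilon\le\Delta$ and $\log(\Delta/\varepsilon)\ge6\lambda$. Since $\lambda\ge\Lambda_T$,
$$\log_+\frac p{\psi(\varepsilon)}\ge\frac{\log(\Delta/\varepsilon)}\lambda-1>0,\qquad\text{and so}\qquad\psi(\varepsilon)\le e\,p\,x^{-1/(8\lambda)} .$$
By (3), and using $x^{-1/4}\le e^{-\lambda}\le p$,
$$m(t)\le\frac{\kappa/\Delta+n}t+3\psi(\varepsilon)\le3x^{-1/2}+3e\,p\,x^{-1/(8\lambda)}\le12\,p\,x^{-1/(8\lambda)} .$$

**Step 2: Length of a verification with a sub-optimal champion.** For these $t$, inequality (4) and $k\ge16\lambda$ give
$$\mathbb P(V\ge t\mid\nu_c)\le(60e)^kx^{-2}\le e^{6k}x^{-2}.$$
We may therefore take
$$\bar V=\int_0^\infty\min\big\{1,\ e^{6k}(t\Delta^2)^{-2}\big\}\,dt=\frac{2e^{3k}}{\Delta^2}.$$
Thus $3k\bar V/H\le6ke^{-k}\le1$.

**Step 3: Conclusion.** Since $pL\Delta\ge32k$ and $H\le2e^{4k}/\Delta^2$,
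$$\mathcal E\le4L+\frac1{2k\Delta}\le\frac{165k}{p\Delta}.$$
By (5), $\rho\le5380k/(p\Delta)$. By (6) and $1/p\le e^k$, we have $q\le165ke^{-3k}+e^{-k/4}\le1/2$. Now (7) gives $\mathbb ER(T)\le10760k/(p\Delta)$, which is at most $2\cdot10^5\lambda/(p\Delta)$. ∎

### A.3 Lower bound

Let $p\le1/4$, $\Delta\le1/12$, $\varepsilon\in[0,\Delta]$ and $\eta\in(0,1)$. We use four types of Bernoulli arms:

- *high*, with mean $1/2+\Delta$;
- *mid*, with mean $1/2$;
- *near*, with mean uniform on $[1/2-\varepsilon,1/2]$;
- *low*, with mean uniform on $[1/2-3\Delta,1/2-\Delta]$.

Each arm has an independent hidden label, which determines its type as follows.

| Label | Probability | Problem 0 | Problem 1 |
|---|---|---|---|
| 1 | $p$ | mid | near with probability $\eta$, low otherwise |
| 2 | $p$ | low | high |
| 3 | $1-2p$ | low | low |

Let $\mathbb P_0$ and $\mathbb P_1$ be the joint laws of the labels and of the history up to time $t$. Let $N_{\rm sub}$ be the number of pulls, up to time $t$, of arms with label 2 or 3.

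**Lemma 4.** *For any algorithm,*
$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le6\varepsilon^2t+632\,\big(1+\log(1/\eta)\big)\,p\Delta^2\,\mathbb E_0N_{\rm sub}.$$

*Proof.* For a type $\alpha$, let $f_a^\alpha$ be the probability that an arm of type $\alpha$ produces the rewards observed from arm $a$. Let $\mathbb P_a^\alpha$ be the law of the history when arm $a$ has type $\alpha$ and all other arms are drawn from Problem 0. Then $d\mathbb P_a^{\alpha'}/d\mathbb P_a^\alpha=f_a^{\alpha'}/f_a^\alpha$.

Under $\mathbb P_a^\alpha$, given the past, the next reward of arm $a$ is Bernoulli with a parameter in the range of means of type $\alpha$. Let $N_a$ be the number of pulls of $a$. If the means of types $\alpha$ and $\alpha'$ always differ by at most $\delta$, the chain rule and Lemma 6 give
$$\mathrm{KL}(\mathbb P_a^\alpha,\mathbb P_a^{\alpha'})\le6\delta^2\,\mathbb E_a^\alpha N_a. \tag{8}$$

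Put $x_a=f_a^{\rm low}/f_a^{\rm mid}$ and $y_a=f_a^{\rm near}/f_a^{\rm mid}$. Given the labels, the likelihood ratio factorises over the arms. Hence
$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)=p\sum_{a\le t}\mathbb E_a^{\rm mid}\big[-\log(\eta y_a+(1-\eta)x_a)\big]+p\sum_{a\le t}\mathrm{KL}(\mathbb P_a^{\rm low},\mathbb P_a^{\rm high}).$$
Both $x_a$ and $y_a$ have mean one under $\mathbb P_a^{\rm mid}$. By Lemma 7, the expectation in the first sum is therefore at most
$$\mathrm{KL}(\mathbb P_a^{\rm mid},\mathbb P_a^{\rm near})+7\big(1+\log(1/\eta)\big)\,\mathrm{KL}(\mathbb P_a^{\rm low},\mathbb P_a^{\rm mid}).$$
Note the order of the arguments in the last divergence: it is controlled by the pulls of sub-optimal arms.

We apply (8) with $\delta=\varepsilon$, $3\Delta$ and $4\Delta$, and use
$$p\sum_a\mathbb E_a^{\rm mid}N_a\le t,\qquad(1-p)\sum_a\mathbb E_a^{\rm low}N_a=\mathbb E_0N_{\rm sub}.$$
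The claim follows, since $1-p\ge3/4$ and $\frac43(7\cdot54+96)=632$. ∎

*Proof of Theorem 2.* Since $\psi(p\Delta)\ge p$, the ratio in (1) equals $\log(1/p)$ at $\varepsilon=p\Delta$, and is no larger for $\varepsilon\ge p\Delta$. It is thus enough to consider $\varepsilon\in[T^{-1/2},p\Delta]$. Set
$$t=\lceil\varepsilon^{-2}\rceil\le T,\qquad\eta=\tfrac12\min\{1,\psi(\varepsilon)/p\},\qquad\gamma=1+\log_+\big(p/\psi(\varepsilon)\big).$$
Then $1+\log(1/\eta)\le2\gamma$ and $\varepsilon^2t\le2$.

**Step 1: Both problems are in the class.** Both have a proportion $p$ of optimal arms and gaps of at least $\Delta$. For $u\ge\Delta$ we have $Q(u)\le1\le\psi(u)$. For $u\le\Delta$,
$$Q(u)\le\frac u{2\Delta}+\frac{\psi(\varepsilon)}2\min\Big\{1,\frac u\varepsilon\Big\}\le\frac{\psi(u)}2+\frac{\psi(u)}2,$$
because $\psi$ is a modulus and $\psi(\Delta)\ge1$.

**Step 2: Change of measure.** Let $R$ be the larger of the two expected regrets at time $T$, and let $z=\gamma p\Delta R$. Since $\Delta\,\mathbb E_0N_{\rm sub}\le R$, Lemma 4 gives $\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le12+1264z$.

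Let $E=\{N_{\rm sub}\le t/2\}$. The regret is at least $\Delta t/2$ on $E^c$ in Problem 0, and on $E$ in Problem 1. By the Bretagnolle–Huber inequality (Lemma 6),
$$2R\ge\frac{\Delta t}2\big(\mathbb P_0(E^c)+\mathbb P_1(E)\big)\ge\frac{\Delta t}4\,e^{-12-1264z}.$$
Let $1/c_0=8e^{12}+1264$. Using $\varepsilon\le p\Delta$ and $\gamma\ge1$, we obtain
$$\Delta/\varepsilon\le p\Delta^2t\le8e^{12}z\,e^{1264z}\le e^{z/c_0}.$$
Thus $R\ge c_0\log(\Delta/\varepsilon)/(\gamma p\Delta)$. A modulus is continuous, so we may choose $\varepsilon$ attaining the supremum in (1). ∎

For Remark 2, take $\varepsilon=0$ and $\eta=1/2$, so that Problem 1 has a sub-optimal atom. If the regret on Problem 0 is bounded, then $\mathbb P_0(E^c)\to0$ as $t\to\infty$, while the divergence in Lemma 4 stays bounded. Hence $\liminf_t\mathbb P_1(E)>0$, and the regret on Problem 1 is linear.

## B Adaptation proofs

### B.1 Upper bound

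*Proof of Theorem 3.* The letter $C$ denotes constants that depend only on $\Delta,B,s$. In every stage $\kappa\le C\log W$. Since $\beta>1$, this gives $W\kappa\le CL\le CH$. We also have $W\le H^{s/2}$.

**Step 1: A verification costs no more than its election, up to a constant.** Fix a sub-optimal champion and an integer $t=xH$ with $x\ge1$. For $1\le n\le t$,
$$\psi(r(n))\le6B\,t^{-s/2}\,(1+\log x)\,(t/n)^{1/2}\big(1+\log(t/n)\big).$$
We sum over $n$, using $\int_0^1v^{-1/2}(1+\log(1/v))\,dv=6$. By (3),
$$Wm(t)\le\frac Wt\Big(\frac\kappa\Delta+1+3\sum_{n=1}^t\psi(r(n))\Big)\le\frac Cx+108B\,x^{-s/2}(1+\log x).$$
By (4),
$$\mathbb P(V\ge t\mid\nu_c)\le Cx^{-ks/2}(1+\log x)^k.$$
Since $ks>2$, summing over $t$ gives $\mathbb E[V\mid\nu_c]\le CH$. By (5), $\rho\le C\mathcal E$ for every $T$.

Write $W_\ell=k2^\ell$ and $u_\ell=pW_\ell^\beta$. From $W^\beta\le L\le2W^\beta$ and $H\le2W^{\beta^2}$ we get
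$$\rho_\ell\le C\,W_\ell^\beta+C\,p^{-\beta}\,u_\ell^{\beta-1}e^{-u_\ell\Delta/8}. \tag{9}$$

**Step 2: Late stages rarely end.** If $pW_\ell\ge4k$, then (6) gives
$$q_\ell\le\frac{8W_\ell^{\beta-\beta^2}}\Delta+\frac8{pW_\ell\Delta}+e^{-pW_\ell/16}.$$
So there is $A=A(\Delta,s)\ge4k$ such that $q_\ell\le2^{-\beta-1}$ whenever $pW_\ell\ge A$. Let $\ell_0$ be the first stage with $pW_\ell\ge A$. Then $W_{\ell_0}\le2A/p$.

**Step 3: Summation.** We insert (9) in (7). The numbers $W_\ell^\beta$ grow by a factor $2^\beta$ per stage. After $\ell_0$, the probability of reaching a stage falls by a factor of at least $2^{\beta+1}$ per stage. Hence the first terms of (9) contribute at most $CW_{\ell_0}^\beta\le Cp^{-\beta}$.

The sequence $(u_\ell)$ is geometric with ratio $2^\beta$. Since $\beta>1$, we have $u^{\beta-1}e^{-u\Delta/8}\le C\min\{u^{\beta-1},u^{-1}\}$, and the sum of this over any such sequence is at most $C$. So the second terms also contribute at most $Cp^{-\beta}$.

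**Step 4: Arms pulled infinitely often.** By Step 2, almost surely some stage never ends. By Step 1, its champion is almost surely optimal. Only finitely many witnesses can be dropped, so eventually every sweep uses the same $k$ witnesses. They have $\tau=\infty$, so they are optimal by claim 3 of Lemma 2. ∎

### B.2 Lower bound

*Proof of Theorem 4.* Let $\zeta=10^{-3}$, and suppose that $F(p)\le\zeta p^{-\beta}$ for all small $p$. For a small $p\le1/4$, set
$$\varepsilon=p^{1/s},\qquad T=\lfloor\varepsilon^{-2}/48\rfloor,\qquad K=\lceil22\zeta p^{-\beta}\rceil,\qquad q=\frac1{2K}.$$
Consider three Bernoulli reservoirs.

- In $\mathcal R_0$, the mean is $1/2$ with probability $p$, and uniform on $[0,1/4]$ otherwise.
- In $\mathcal R_1$, the atom of $\mathcal R_0$ is spread uniformly over $[1/2-\varepsilon,1/2]$.
- In $\mathcal R_2$, the mean is $3/4$ with probability $q$, and drawn from $\mathcal R_1$ otherwise.

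We have $\mathcal R_0\in\mathfrak B_{\Delta,p,\psi}$. We also have $\mathcal R_2\in\mathfrak B_{\Delta,q,\psi}$, because for $u\le1$ its concentration function is at most $4u+p\min\{1,u/\varepsilon\}\le5u^s$.

Let $E$ be the event that at most $K$ distinct arms are pulled by time $T$. Under $\mathcal R_0$, the first pull of a new arm has expected regret at least $3/16$. The expected number of arms pulled is therefore at most $16F(p)/3$. By Markov's inequality, $E$ has probability at least $3/4$.

Couple $\mathcal R_0$ and $\mathcal R_1$ so that only the arms of the atom differ. By convexity, the chain rule and Lemma 6, the divergence between the two laws of the history is at most $6\varepsilon^2T\le1/8$. By Pinsker's inequality, $E$ has probability at least $1/2$ under $\mathcal R_1$.

Under $\mathcal R_2$, none of the first $K$ arms is optimal with probability $(1-q)^K\ge1/2$. Given this, these arms are i.i.d. from $\mathcal R_1$. The event $E$ depends only on these arms, their rewards and the randomness of the algorithm. So with probability at least $1/4$, all $T$ pulls have gap at least $1/4$. For small $p$ this gives
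$$F(q)\ge T/16\ge\varepsilon^{-2}/800.$$
On the other hand $q\to0$ as $p\to0$, and $1/q\le p^{-\beta}$ for small $p$. Hence
$$F(q)\le\zeta q^{-\beta}\le\zeta p^{-\beta^2}=\varepsilon^{-2}/1000,$$
a contradiction. ∎

### B.3 Impossibility of settling on three arms

*Proof of Theorem 5.* Take a probability measure $\pi$ on $[1/2,3/4]$ and constants $c_s,C_s>0$ such that

- $\pi(I)\le C_s|I|^s$ for every interval $I$;
- $\pi([\theta-u,\theta+u])\ge c_su^s$ for all $\theta\in\operatorname{supp}\pi$ and $u\le1$.

For $s=1$ we take the uniform distribution, with $C_1=4$. For $s<1$ we take the natural measure on the self-similar Cantor set with two pieces of ratio $2^{-1/s}$. Put $B_s=\max\{4,C_s\}$.

Let $\mathcal V'$ be the Bernoulli reservoir whose mean is $1$ with probability $1/2$, is drawn from $\pi$ with probability $p/2$, and is uniform on $[0,1/4]$ otherwise. The problems $\mathcal V'$ and $\mathcal V_\theta$ all belong to $\mathfrak B_{\Delta,p,\psi}$. Write $\mathbb P'$ and $\mathbb P_\theta$ for their laws, and let $\bar{\mathbb P}=\int\mathbb P_\theta\,d\pi(\theta)$.

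Suppose that with positive $\bar{\mathbb P}$-probability, at most $\lfloor2/s\rfloor+1$ arms are pulled infinitely often. We show that the regret on $\mathcal V'$ is then unbounded. This proves the claim for $\pi$-almost every $\theta$.

**Step 1: Fixing the final arms.** Under $\mathbb P_\theta$ the regret is bounded, so almost surely there are finitely many sub-optimal pulls. Infinitely many of the arms $1,2,\dots$ are sub-optimal, so only finitely many arms are ever pulled. The set of arms pulled infinitely often is thus finite, non-empty and made of optimal arms, and eventually no other arm is pulled.

There are countably many finite sets of arms and finite histories. So there are a set $J$ of size $1\le j\le\lfloor2/s\rfloor+1$, a history $\omega_0$ of length $t_0$, and a number $\delta>0$, such that
$$\bar{\mathbb P}(E_t\cap O)\ge\delta\quad\text{for all }t>t_0 .$$
Here $O$ is the event that all arms of $J$ are optimal, and $E_t$ is the set of histories of length $t$ that begin with $\omega_0$ and then use only arms of $J$.

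**Step 2: Typical histories.** Let $N_a$ and $S_a$ be the number of pulls and the total reward of arm $a$ at time $t$. Let $A=\sqrt{j/\delta}$ and
$$G_\theta=\big\{|S_a-\theta N_a|\le A\sqrt t\ \text{ for all }a\in J\big\}.$$
Under $\mathbb P_\theta(\cdot\mid O)$, each $S_a-\theta N_a$ with $a\in J$ is a martingale with second moment at most $t/4$. By Chebyshev's inequality,
$$\int\mathbb P_\theta(E_t\cap O\cap G_\theta)\,d\pi(\theta)\ge\delta/2. \tag{10}$$

Let $f_a(u)=u^{S_a}(1-u)^{N_a-S_a}$. On $G_\theta$, for $a\in J$, the derivative of $\log f_a$ at $\theta$ is at most $6A\sqrt t$ in absolute value. Its second derivative on $[1/2,3/4]$ is at most $16t$ in absolute value. Hence $f_a(u)\ge e^{-6A-8}f_a(\theta)$ for all $u\in[1/2,3/4]$ with $|u-\theta|\le t^{-1/2}$. With $c_1=c_se^{-6A-8}$, this gives for $\theta\in\operatorname{supp}\pi$
$$\int f_a\,d\pi\ge c_1t^{-s/2}f_a(\theta)\,\mathbf 1_{G_\theta}.$$
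We apply this to all arms of $J$ but one, and use the integral of the remaining arm to integrate over $\theta$. Since $(j-1)s/2\le1$,
$$\prod_{a\in J}\int f_a\,d\pi\ \ge\ \frac{c_1^{\,j-1}}t\int\mathbf 1_{G_\theta}\prod_{a\in J}f_a(\theta)\,d\pi(\theta). \tag{11}$$

**Step 3: Change of measure.** For $\omega\in E_t$, let $w(\omega)$ be the product of the probabilities with which the algorithm chooses the actions in $\omega$. The likelihood of each arm outside $J$ is at most one, so
$$\mathbb P_\theta(\{\omega\}\cap O)\le w(\omega)\prod_{a\in J}f_a(\theta).$$
Let $O'$ be the event that all arms of $J$ come from the component $\pi$ of $\mathcal V'$. All rewards of arms outside $J$ are contained in $\omega_0$, and they have positive likelihood under $\mathcal V'$. So for some $c_2>0$ that depends on neither $t$ nor $\omega$,
$$\mathbb P'(\{\omega\}\cap O')=c_2\,w(\omega)\prod_{a\in J}\int f_a\,d\pi .$$
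Summing over $\omega\in E_t$, and using (11) and then (10), we obtain
$$\mathbb P'(E_t\cap O')\ge\frac{c_2\,c_1^{\,j-1}\,\delta}{2t}.$$
On $E_t\cap O'$, the arm pulled at round $t$ has gap at least $1/4$. Since $\sum_t1/t=\infty$, the regret on $\mathcal V'$ is unbounded. ∎

## C Best-arm identification proof

*Proof of Theorem 6.* Use the two problems of Appendix A.3 with $\varepsilon=p\Delta$, $\eta=1/2$ and $t=T$. Since $\psi(p\Delta)\ge p$, they belong to $\mathfrak B_{\Delta,p,\psi}$ by Step 1 of the proof of Theorem 2. Adding the recommendation to the history does not change the likelihood ratio. Lemma 4 therefore gives
$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le\big(6p+632(1+\log2)\big)\,Tp\Delta^2\le1100\,Tp\Delta^2 .$$
Let $E$ be the event that the recommended arm has label 1. The recommendation is wrong on $E^c$ in Problem 0, and on $E$ in Problem 1. The Bretagnolle–Huber inequality concludes the proof. ∎

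## D Technical lemmas

The first two lemmas collect standard facts; see [5] and [18].

**Lemma 5.**

(a) *Let $M_n$ be the centred partial sums of i.i.d. variables with values in an interval of length one. For $x>0$, $\ \mathbb P(\exists n:M_n\ge1+nx)\le e^{-8x}$.*

(b) *Let $M_n$ be the centred partial sums of i.i.d. differences of two independent $[0,1]$-valued variables. For $x,N>0$, $\ \mathbb P(\exists n\le N:M_n\ge x)\le e^{-x^2/N}$.*

(c) *Let $S$ be a sum of independent $[0,1]$-valued variables, with $\mathbb ES=m$. Then $\mathbb P(S\ge k)\le(em/k)^k$ for $k>0$, and $\mathbb P(S\le m/2)\le e^{-m/8}$.*

*Proof.* By Hoeffding's lemma, $\exp(\theta M_n-nv\theta^2/8)$ is a supermartingale, with $v=1$ in (a) and $v=2$ in (b). Apply Ville's maximal inequality with $\theta=8x$ and $\theta=2x/N$ respectively. Part (c) is the multiplicative Chernoff bound. ∎

**Lemma 6.** *For $u,v\in[1/4,3/4]$, the Bernoulli divergence satisfies*
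$$\mathrm{kl}(u,v)\le\frac{(u-v)^2}{v(1-v)}\le6(u-v)^2.$$
*For probability measures $P,P'$ and any event $E$, the inequalities of Pinsker and of Bretagnolle and Huber state that*
$$|P(E)-P'(E)|\le\sqrt{\mathrm{KL}(P,P')/2},\qquad P(E^c)+P'(E)\ge\tfrac12e^{-\mathrm{KL}(P,P')}.$$

**Lemma 7.** *Let $\phi(z)=z-1-\log z$ and $h(z)=z\log z-z+1$. For $x,y>0$ and $\eta\in(0,1)$,*
$$\phi\big(\eta y+(1-\eta)x\big)\le\phi(y)+7\big(1+\log(1/\eta)\big)\,h(x).$$

*Proof.* Both functions are convex and non-negative, and they vanish at $1$ together with their derivatives.

Suppose first that $x\ge1/2$. By convexity, the left-hand side is at most $\phi(y)+\phi(x)$. Since $\phi''\le2h''$ on $[1/2,\infty)$, we have $\phi(x)\le2h(x)$.

Suppose now that $x<1/2$. The left-hand side is at most
$$y+\tfrac12-1-\log(\eta y)=\phi(y)+\tfrac12+\log(1/\eta),$$
and $h(x)\ge h(1/2)>1/7$. ∎
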